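# Matching audit decisions with part of an ensemble: Why half the warehouse gives a better guarantee than almost all of it

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble drawn from a Rashomon set can be audited by thresholding a consistency score and sending low-scoring instances to an expert. Banerjee, Marrinan and Sarwate compare the audit of a "warehouse" of $T$ models with the audit of a "retail" subset of $M$ of them. We ask which size $M<T$ best guarantees the warehouse decision on every instance, however close it lies to the threshold. For even $T$, the answer is $M=T/2$. Half the warehouse disagrees with the whole with probability at most $1/4$. Every other size can exceed $0.257$, and the worst case tends to $1/e$ as $M/T\to1$. We find the worst case exactly when $M$ divides $T$ and when $M=T-1$. The latter result is a sharp inequality for random walks: for every step distribution, the probability of a sign change at step $n$ is at most $(1-1/n)^n$. We then give a retail audit that replaces the missing models by a median. Its disagreement is $O(\sqrt{1-M/T})$. It is exactly minimax for $M=T/2$ and $M=T-1$, and within a factor $3/2$ of minimax in between.

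## 1 Introduction

Equally accurate models can treat the same input differently, a phenomenon known as predictive multiplicity (Marx et al., 2020). Averaging several models reduces this arbitrariness, and diverting doubtful instances to a human limits its consequences. However, the decision to divert then depends on which models were averaged.

Banerjee et al. (2026) study this dependence for a score that combines the ensemble margin with local prediction variability. Their goal is a cheap ensemble that diverts the same instances as an expensive baseline. They prove that an instance that is consistent for the expected model is likely to remain consistent for a finite ensemble, up to a slack in the threshold. In their experiments the baseline is a warehouse of $100$ models, and retail ensembles are sampled from it. Agreement improves with size: for BERT on MRPC, it rises from $73\%$ with one model to $91\%$ with thirty.

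Concentration bounds need a gap between the score and the threshold. This paper determines what can be guaranteed without one.

### 1.1 Auditing against a finite warehouse

A gap-free guarantee is possible because the retail models are part of the warehouse. One might expect it to improve with the overlap, and to become perfect as $M/T\to1$. Both expectations are false.

For example, suppose the audit accepts the label $+1$ when the average output is at least $0.75$. Let each model be locally constant, with output $0.748$ with probability $0.99$ and $0.947$ otherwise. With probability $0.99^{100}\approx0.366$, a warehouse of $100$ contains exactly one model of the second kind, and that model is among the first $99$. The first $99$ models then average $0.75001$ and accept, while the warehouse averages $0.74999$ and diverts. We will show that no instance is worse for $99$ models, and that $50$ models disagree with the warehouse with probability at most $0.25$ on every instance.

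### 1.2 Our contributions

- We determine the worst-case disagreement exactly when $M$ divides $T$ and when $M=T-1$ (Theorem 1).
- We prove that half the warehouse is the unique minimax retail size (Theorem 2), and that the worst case tends to $1/e$ as $M/T\to1$ (Theorem 3).
- We show that the audit decision changes at most $\sqrt{2T/\pi}+1$ times in expectation as an ensemble grows to size $T$. This is sharp up to an additive constant (Proposition 1).
- We propose *median completion*, which removes the $1/e$ barrier and is exactly minimax at $M=T/2$ and $M=T-1$ (Theorem 4). Fixed unequal weights achieve the same rate, even when the perturbations are also subsampled (Proposition 2).

### 1.3 Related work

**Ensemble size.** Mattei and Garreau (2025) study when the loss against the true label is monotone in the ensemble size. Bax (2021) shows that any number of voters can minimize the error rate. Closer to our question, Hernández-Lobato et al. (2009) and Kalman and Moscovich (2026) predict the vote of a finite ensemble from part of it, the latter with worst-case control of the disagreement. Those rules concern discrete votes. Consistency scores are real-valued and can be arbitrarily skewed about the threshold, and this skewness produces the constant $1/e$.

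**Sign changes of random walks.** Erdős and Hunt (1953) proved an $O(n^{-1/2})$ bound on the probability of a sign change at step $n$, for continuous symmetric steps. Siegmund-Schultze and von Weizsäcker (2007) extended this rate to all step laws, with a constant depending on the law. Zaitsev (2023) compares the marginal laws of successive sums. Theorem 1(b) gives the exact bound that is uniform over step laws. Proposition 1 shows that the sum over $n$ has a uniform square-root bound without symmetry, although the individual terms do not.

**Extremal problems for i.i.d. variables.** Bellec and Fritz (2024) and Zaytsev and Bellec (2026) maximize probabilities of linear inequalities over all i.i.d. laws. Their problems require multiscale constructions already for three or four variables, whereas our exact values are attained by two-point laws. Fox et al. (2021) prove $1/e+o(1)$ bounds for point probabilities of sparse Bernoulli sums. Our extremal example has the same Poisson origin.

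**Techniques.** Our telescoping argument is related to the chain arguments of Littlewood–Offord theory, as used by Fox et al. (2021). Grouping summands into blocks follows Peres (2004). Medians of block sums go back to Nemirovsky and Yudin (1983). We analyze them using the independence of ranks and order statistics, which is familiar from conformal prediction (Vovk et al., 2005).

## 2 Problem Setup

**Notation:** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $\chi(t)=\mathbb 1(t\ge0)$. A *sign change* is a change in $\chi$.

### 2.1 Nested ensembles and audit decisions

Fix a test instance $x$, a radius $\sigma>0$ and a threshold $\beta\in(0,\frac12)$. Models $f_1,f_2,\dots$ with values in $[0,1]$ are drawn i.i.d. from a distribution $\tau$ on a Rashomon set, that is, a set of models with nearly equal test error. The warehouse consists of $f_1,\dots,f_T$, and the retail set of $f_1,\dots,f_M$, where $1\le M<T$. This is equivalent to sampling the retail set from the warehouse without replacement. All probabilities include the draw of the warehouse. We put
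$$\rho=M/T,\qquad K=T-M.$$

Perturbations $v_1,\dots,v_S$ are drawn i.i.d. from the sphere of radius $\sigma$ about $x$, independently of the models. Except in Section 4.2, both audits use the same perturbations, and we condition on them. The consistency score of Banerjee et al. (2026) for the first $n$ models is
$$c_n=\Big|\frac1n\sum_{k=1}^n f_k(x)-\frac12\Big|-\frac1{nS}\sum_{k=1}^n\sum_{j=1}^S|f_k(x)-f_k(v_j)|.\tag{1}$$

**Definition 1 (Audit decision).** The decision $a_n$ is $0$ (divert) if $c_n<\beta$. Otherwise it is the ensemble's predicted label in $\{-1,+1\}$.

Banerjee et al. allow the retail threshold to be lowered by a slack $\epsilon_1$. We use no slack, because a deterministic score in $[\beta-\epsilon_1,\beta)$ would make the two audits disagree with probability one. To obtain exact statements, we use their stability condition with a tolerance below $\beta$. Section 4.3 removes it at an exponentially small cost.

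**Assumption 1 (Stability).** There is $\epsilon_2<\beta$ such that $|f(x)-\mathbb E f_1(x)|\le\epsilon_2$ for every $f$ in the Rashomon set.

**Definition 2 (Worst-case disagreement).** Let $\Delta(M,T)=\sup\mathbb P(a_M\ne a_T)$, where the supremum is over all Rashomon sets, distributions $\tau$ and instances satisfying Assumption 1.

By linearity, $\Delta(M,T)$ also bounds the expected fraction of any set of such instances on which the two audits differ.

### 2.2 The audit as a random walk

For a label $y\in\{-1,+1\}$, define the contribution of model $k$ by
$$z_k^y=y\Big(f_k(x)-\frac12\Big)-\frac1S\sum_{j=1}^S|f_k(x)-f_k(v_j)|-\beta.\tag{2}$$
Then $a_n=y$ if and only if $\sum_{k\le n}z_k^y\ge0$. Choose $y^*$ with $y^*(\mathbb Ef_1(x)-\frac12)\ge0$, and write $z_k=z_k^{y^*}$ and $Z_n=z_1+\dots+z_n$.

**Lemma 1.** *Under Assumption 1, $a_n=y^*\chi(Z_n)$. Every bounded law arises as the law of $z_1$, up to a positive scale factor. Consequently,*
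$$\Delta(M,T)=\sup_\mu\ \mathbb P\big(\chi(Z_M)\ne\chi(Z_T)\big),\tag{3}$$
*where $\mu$ ranges over all step distributions on $\mathbb R$.*

*Proof.* Assumption 1 gives $z_k^{-y^*}\le\epsilon_2-\beta<0$, which proves the first claim.

Given a bounded variable $z$, take a test set whose other points lie outside the closed ball of radius $\sigma$ about $x$. Let the random model equal $\frac12+\beta+sz$ on this ball, and let it equal a fixed model at the other test points. For small $s>0$, these models satisfy Assumption 1 and have identical test error. Their local variability vanishes, so $z_1$ has the law of $sz$.

Finally, every law is a total-variation limit of bounded laws. ∎

## 3 Worst-case disagreement of uniform ensembles

### 3.1 Choosing the retail size

Define
$$g(\rho)=\max_{0\le t\le1}\big(t-t^{1/\rho}\big)=(1-\rho)\,\rho^{\rho/(1-\rho)}.$$

**Theorem 1 (Exact values).**

*(a) If $M$ divides $T$, then $\Delta(M,T)=g(\rho)$.*

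*(b) For every $T\ge2$, $\Delta(T-1,T)=(1-1/T)^T$.*

*Both values are attained by distributions $\tau$ supported on two models.*

**Theorem 2 (Half the warehouse is optimal).** *If $M=T/2$, then $\Delta(M,T)=1/4$. For every other pair $1\le M<T$, we have $\Delta(M,T)>0.257$.*

**Theorem 3 (Small and nearly complete retail sets).** *For all $1\le M<T$,*
$$g(\rho)\le\Delta(M,T)\le g(\rho)+50\rho,\qquad \frac\rho e\le\Delta(M,T)\le\frac1e+50(1-\rho).$$
*If $K$ divides $T$, then also $\Delta(M,T)\le\rho^{1/(1-\rho)}<1/e$.*

**Proposition 1 (Number of reversals).** *Under Assumption 1,*
$$\sum_{n=2}^T\mathbb P(a_{n-1}\ne a_n)\le\sqrt{2T/\pi}+1.$$
*The same bound holds for the expected number of sign changes of any random walk with i.i.d. steps. For fair $\pm1$ steps, the sum is $\sqrt{2T/\pi}+O(1)$.*

The proofs are in Appendix A.3.

### 3.2 Interpretation of the guarantees

Averaging the retail models amounts to assigning each missing model the retail *mean*. In the example of Section 1.1, one unusual model moves this mean, although the missing model is very likely an ordinary one. The resulting error is small, but the warehouse score has an atom just beside the threshold, so the error changes the decision.

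At $M=T/2$ this cannot happen systematically, because the observed half is an independent copy of the missing half. If the halves agree, the warehouse agrees with both. Otherwise it sides with each equally often. The disagreement is therefore $p(1-p)\le\frac14$, where $p$ is the probability that one half accepts.

These are worst-case statements, and the extremal instance depends on $(M,T)$. They are compatible with the improvement that Banerjee et al. observe on real test sets. Proposition 1 also shows that a fixed instance can be highly sensitive to one added model at only $O(\sqrt T)$ of the sizes up to $T$.

## 4 Proposed audit: median completion

### 4.1 Completing the warehouse

Suppose $M\ge T/2$, and put $m=\lfloor T/(2K)\rfloor\ge1$. The retail set contains $2m-1$ disjoint blocks of $K$ models, each distributed like the missing block. We use their median in its place.

> **Algorithm 1: Median completion audit**
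>
> **Input:** instance $x$, retail models, perturbations, warehouse size $T$, threshold $\beta$.
>
> 1. Split the first $(2m-1)K$ models into consecutive blocks $I_1,\dots,I_{2m-1}$ of size $K$.
> 2. For $y=\pm1$, use (2) to compute
> $$\hat Z^y=\sum_{k\le M}z_k^y+\operatorname*{median}_{i\in[2m-1]}\ \sum_{k\in I_i}z_k^y.$$
> 3. If $\hat Z^y\ge0$ for some $y$, return $\hat a=y$. Otherwise divert, returning $\hat a=0$.

At most one label passes. Indeed, for each label at least $m$ of the $2m-1$ blocks reach the median, so some block reaches it for both labels. Since $z_k^{+1}+z_k^{-1}\le-2\beta$, we get $\hat Z^{+1}+\hat Z^{-1}\le-2\beta T<0$.

Let $\Delta^*(M,T)$ be the infimum of the worst-case disagreement with $a_T$ over all audits, possibly randomized, that use only the retail models.

**Theorem 4 (Minimax guarantee).** *Let $T/2\le M<T$. Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb P(\hat a\ne a_T)\le\frac12\binom{2m}{m}4^{-m}\le\frac34\sqrt{1-\rho}.\tag{4}$$
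*The middle expression equals $\Delta^*(M,T)$ when $M=T/2$ or $M=T-1$, and it is at most $\frac32\Delta^*(M,T)$ throughout the range. The lower bounds hold even for audits that know $\tau$.*

At $M=T/2$, Algorithm 1 is the ordinary retail audit. At $M=T-1$, it reduces the worst case from about $1/e$ to about $1/\sqrt{2\pi T}$, with no additional model evaluations.

### 4.2 Fixed weights and subsampled perturbations

Banerjee et al. also subsample perturbations, and they leave weighted ensembles for future work. Suppose the warehouse uses $P$ perturbations and the retail audit uses the first $S$. Give the first $T-M$ retail models weight $w_k=2/T$ and the others weight $1/T$. Give the first $P-S$ perturbations weight $2/P$ and the others weight $1/P$. Let $a^w$ be the decision obtained by using these weights for the averages in (1) and for the predicted label.

**Proposition 2 (Unequal weights).** *Under Assumption 1, if $T/2\le M<T$ and $P/2\le S\le P$, then*
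$$\mathbb P(a^w\ne a_T)\le\sqrt{\frac2{\lfloor M/(T-M)\rfloor}}+\sqrt{\frac2{\lfloor S/(P-S)\rfloor}},$$
*where the second term is omitted if $S=P$.*

Thus unequal weights approach the warehouse decision uniformly over instances. Equal weights do not, even though the models are exchangeable.

### 4.3 Removing the stability assumption

**Proposition 3.** *Without Assumption 1, the upper bounds of Theorems 1–3 hold after adding $e^{-2M\beta^2}+e^{-2T\beta^2}$. The disagreement bounds in (4) hold after adding $3e^{-T\beta^2}$. In particular, for even $T$ with $T\beta^2\ge5$, half the warehouse remains the unique minimax size for the uniform ensemble.*

The last condition holds, for example, when $T=100$ and $\beta=0.25$. The proofs for this section are in Appendix A.4. Table 1 evaluates the guarantees at the warehouse size used by Banerjee et al.

**Table 1.** Worst-case disagreement for $T=100$ under Assumption 1. Entries without an inequality or interval are exact values, rounded.

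| $M$ | 1 | 10 | 25 | 49 | 50 | 51 | 90 | 99 |
|---|---|---|---|---|---|---|---|---|
| Uniform ensemble | 0.945 | 0.697 | 0.472 | ≥ 0.33 | **0.250** | ≥ 0.34 | [0.33, 0.35] | 0.366 |
| Median completion | – | – | – | – | 0.250 | ≤ 0.25 | ≤ 0.124 | **0.040** |

## 5 Conclusion

Without a gap at the threshold, keeping more of the warehouse does not always improve the guarantee for a uniformly averaged audit. The best proper subset has exactly half the models, and nearly complete subsets can disagree with probability close to $1/e$. Completing the warehouse with a median restores convergence at the optimal rate.

We have not determined $\Delta(M,T)$ or $\Delta^*(M,T)$ exactly for every pair. In particular, we do not know whether two-point laws always attain (3).

## A Appendix

### A.1 Notation summary

The proofs group the steps $z_k$ into equal blocks and a remainder.

| Symbol | Meaning |
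|---|---|
| $Y_1,\dots,Y_n$ | i.i.d. real variables (block sums), with $n\ge2$ |
| $W$ | a real variable independent of them (the remainder) |
| $\Sigma_i$ | $W+Y_1+\dots+Y_i$ |
| $p,\ q$ | $\mathbb P(Y_1\ge0)$ and $1-p$ |
| $B$ | the number of $i\in[n]$ with $Y_i\ge0$ |
| $\mathcal U$ | the event $B\in\{0,n\}$, that the blocks are unanimous |

### A.2 Probability tools

**Lemma 2 (Montgomery-Smith, 1993).** *For partial sums $Z_i$ of i.i.d. real variables, $1\le r\le k$ and $t>0$,*
$$\mathbb P(|Z_r|>t)\le3\,\mathbb P(|Z_k|>t/10).$$

**Lemma 3 (Hoeffding, 1963).** *Let $X_k$ be independent, each taking values in an interval of length one. For nonnegative weights $w_k$ summing to one and $t>0$,*
$$\mathbb P\Big(\sum_kw_k(X_k-\mathbb EX_k)\ge t\Big)\le\exp\Big(-2t^2\Big/\sum_kw_k^2\Big).$$

We also use two standard binomial estimates. For $m\ge1$, $1\le j\le N-1$ and $t\in[0,1]$,
$$\binom{2m}m4^{-m}\le\frac1{\sqrt{3m+1}},\qquad\binom Njt^j(1-t)^{N-j}\le\sqrt{\frac N{2\pi j(N-j)}}.\tag{5}$$
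The first follows by induction. The second follows from Stirling's bounds at the maximizer $t=j/N$.

### A.3 Guarantees for uniform ensembles

Lemmas 4 and 5 are trivial when $p\in\{0,1\}$, so assume $0<p<1$ for now. Conditionally on their signs, the $Y_i$ are independent, and the law of each depends only on its own sign. We may therefore define:

- $\phi_b$, the probability that $\Sigma_n\ge0$, given any sign pattern of $Y_1,\dots,Y_n$ with $b$ nonnegative entries;
- $\psi_b$, the probability that $\Sigma_{n-1}\ge0$, given any sign pattern of $Y_1,\dots,Y_{n-1}$ with $b$ nonnegative entries.

Fix a pattern of the latter kind. If $Y_n\ge0$, the sign can only change upward, and it does so with conditional probability $\phi_{b+1}-\psi_b$. If $Y_n<0$, it can only change downward, and it does so with conditional probability $\psi_b-\phi_b$. Hence the two sequences interlace:
$$0\le\phi_0\le\psi_0\le\phi_1\le\dots\le\psi_{n-1}\le\phi_n\le1.\tag{6}$$
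Write $\pi_b=\binom{n-1}bp^bq^{n-1-b}$.

**Lemma 4 (All blocks but one).** $\ \mathbb P\big(\chi(\Sigma_{n-1})\ne\chi(\Sigma_n),\ \mathcal U^c\big)\le(1-1/n)^n$.

*Proof.* The probability equals
$$\sum_{b=0}^{n-2}p\,\pi_b\,(\phi_{b+1}-\psi_b)+\sum_{b=1}^{n-1}q\,\pi_b\,(\psi_b-\phi_b).$$
By (6), the differences are nonnegative and sum to at most one. It therefore suffices to bound each coefficient.

Replace $b$ by $n-1-b$ in the first sum. Every coefficient then has the form $\binom{n-1}bt^b(1-t)^{n-b}$, with $1\le b\le n-1$ and $t\in\{p,q\}$. Its maximum over $t\in[0,1]$ is
$$\kappa_b=\binom{n-1}b\frac{b^b(n-b)^{n-b}}{n^n}.$$
For $1\le b\le n-2$,
$$\frac{\kappa_{b+1}}{\kappa_b}=\Big(1+\frac1b\Big)^b\Big(1-\frac1{n-b}\Big)^{n-b}<e\cdot e^{-1}=1.$$
Thus every coefficient is at most $\kappa_1=(1-1/n)^n$. ∎

**Lemma 5 (One block).** $\ \mathbb P\big(\chi(Y_1)\ne\chi(\Sigma_n),\ \mathcal U^c\big)\le\max(q-q^n,\ p-p^n)$.

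*Proof.* Given $B=b$, the sign pattern is uniform. The probability therefore equals
$$\sum_{b=1}^{n-1}\mathbb P(B=b)\Big[\frac bn(1-\phi_b)+\Big(1-\frac bn\Big)\phi_b\Big].$$
This is an affine function on the simplex $0\le\phi_1\le\dots\le\phi_{n-1}\le1$. The vertices of the simplex are $\phi_b=\mathbb 1(b\ge\ell)$ for $\ell\in[n]$. Let $h_\ell$ be the value at vertex $\ell$. Then
$$h_{\ell+1}-h_\ell=\mathbb P(B=\ell)\Big(\frac{2\ell}n-1\Big).$$
These differences are first nonpositive and then nonnegative, so the maximum is $h_1$ or $h_n$. Since $\mathbb E[B/n]=p$, we have $h_1=q-q^n$ and $h_n=p-p^n$. ∎

Unanimous blocks can be overruled only by the remainder. The next lemma shows that this is rare.

**Lemma 6 (The remainder).** *Let $\mathcal E$ be the event that $\mathcal U$ holds and that $\chi(Y_1)$, $\chi(\Sigma_{n-1})$ and $\chi(\Sigma_n)$ are not all equal. If $W=0$, then $\mathcal E$ is empty. If each $Y_i$ is a sum of $k$ i.i.d. steps, and $W$ is a sum of fewer than $k$ further such steps, then $\mathbb P(\mathcal E)\le33/n$.*

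*Proof.* Put $A=|Y_1|+\dots+|Y_{n-1}|$. On $\mathcal E$, either all blocks are nonnegative and $\Sigma_{n-1}<0$, or all are negative and $\Sigma_{n-1}\ge0$. In both cases, $W\ne0$ and $|W|\ge A$. This proves the first claim.

Taking monotone limits in Lemma 2 gives, for every $t\ge0$,
$$\mathbb P(|W|\ge t,\ W\ne0)\le3\,\mathbb P(10|Y_n|\ge t,\ Y_n\ne0).$$
Since $A$ is independent of $(W,Y_n)$, we may condition on $A$ and take $t=A$. This gives
$$\mathbb P(\mathcal E)\le3\,\mathbb P\Big(11|Y_n|\ge\sum_{i=1}^n|Y_i|,\ Y_n\ne0\Big).$$
At most $11$ nonzero terms can each make up at least $1/11$ of the total. By exchangeability, the last probability is at most $11/n$. ∎

#### A.3.1 Proof of main results

**Proof of Theorems 1 and 3.** We use the representation (3).

*Lower bounds.* First let a step equal $-1$ with probability $t^{1/M}$, and $T$ otherwise. The signs of $Z_M$ and $Z_T$ differ exactly when a positive step occurs among the first $T$ steps but not among the first $M$. This has probability $t-t^{1/\rho}$. Hence $\Delta(M,T)\ge g(\rho)$.

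Next let a step equal $M-\frac12$ with probability $1/T$, and $-1$ otherwise. If exactly one of the $T$ steps is positive and it is among the first $M$, then $Z_M=\frac12$ and $Z_T=\frac12-K<0$. Hence
$$\Delta(M,T)\ge\rho\,(1-1/T)^{T-1}\ge\rho/e.$$
For $M=T-1$, the middle expression is $(1-1/T)^T$.

*Upper bounds for $\rho\le\frac12$.* Split the steps into $n=\lfloor1/\rho\rfloor$ blocks of size $M$ and a remainder, so that $Y_1=Z_M$ and $\Sigma_n=Z_T$. Since $t-t^n\le t-t^{1/\rho}$ on $[0,1]$, Lemma 5 bounds the disagreement by $g(\rho)+\mathbb P(\mathcal E)$.

If $M$ divides $T$, then $\mathcal E$ is empty, which proves Theorem 1(a). In general, $n\ge2/(3\rho)$, so Lemma 6 gives $\mathbb P(\mathcal E)\le50\rho$.

*Upper bounds for $\rho\ge\frac12$.* Split the steps into $n=\lfloor T/K\rfloor$ blocks of size $K$ and a remainder, with $Y_n=Z_T-Z_M$. Then $\Sigma_{n-1}=Z_M$ and $\Sigma_n=Z_T$. Lemma 4 bounds the disagreement by $(1-1/n)^n+\mathbb P(\mathcal E)$.

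If $K$ divides $T$, then $\mathcal E$ is empty and the bound is $\rho^{1/(1-\rho)}$. The case $K=1$ proves Theorem 1(b). In general, $(1-1/n)^n<1/e$ and $n\ge2/(3(1-\rho))$, so the bound is at most $1/e+50(1-\rho)$.

Each of the two displayed upper bounds in Theorem 3 exceeds one outside the range in which we proved it. ∎

**Proof of Theorem 2.** Theorem 1(a) gives $\Delta(T/2,T)=g(\frac12)=\frac14$.

For the other sizes, take steps $\xi_k-\theta/T$, where the $\xi_k$ are i.i.d. Poisson with mean $\lambda/T$. Put $N'=\sum_{k\le M}\xi_k$ and $N=\sum_{k\le T}\xi_k$. Then $N'$ and $N-N'$ are independent Poisson variables with means $\rho\lambda$ and $(1-\rho)\lambda$, and
$$\chi(Z_M)=\mathbb 1(N'\ge\rho\theta),\qquad\chi(Z_T)=\mathbb 1(N\ge\theta).$$
Each event in the following table forces a disagreement.

| Range | $\theta$ | $\lambda$ | Event | Probability | Exceeds |
|---|---|---|---|---|---|
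| $0<\rho\le0.45$ | $1$ | $3/2$ | $N'=0,\ N\ge1$ | $e^{-\rho\lambda}-e^{-\lambda}$ | $0.286$ |
| $0.45\le\rho<0.5$ | $1/\rho$ | $2$ | $N'\ge1,\ N\le2$ | $e^{-2}(6\rho-2\rho^2)$ | $0.310$ |
| $0.5<\rho\le0.6$ | $2$ | $5/2$ | $N'\le1,\ N\ge2$ | $(1+\rho\lambda)e^{-\rho\lambda}-(1+\lambda)e^{-\lambda}$ | $0.270$ |
| $0.6\le\rho<1$ | $1/\rho$ | $5/4$ | $N'=N=1$, or $N'=0$ and $N\ge2$ | $e^{-\rho\lambda}-(1+\lambda-2\rho\lambda)e^{-\lambda}$ | $0.257$ |

The first and third probabilities decrease in $\rho$, and the second increases. The fourth has derivative $\lambda(2e^{-\lambda}-e^{-\rho\lambda})$, which is positive because $(1-\rho)\lambda\le\frac12<\log2$. The last column follows by evaluating at $\rho=0.45$ or $\rho=0.6$. The smallest value is $e^{-3/4}-\frac34e^{-5/4}=0.2574\ldots$ ∎

The second and third rows also give the entries for $M=49$ and $M=51$ in Table 1.

**Proof of Proposition 1.** Take $Y_i=z_i$ and $W=0$. If $p\in\{0,1\}$, there are no sign changes, so assume $0<p<1$. Let $u_n$ and $d_n$ be the probabilities of an upward and a downward change at step $n$. As in the derivation of (6),
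$$u_n=p\sum_{b=0}^{n-1}\pi_b(\phi_{b+1}-\psi_b),\qquad d_n=q\sum_{b=0}^{n-1}\pi_b(\psi_b-\phi_b).$$
Therefore
$$qu_n+pd_n=pq\sum_{b=0}^{n-1}\pi_b(\phi_{b+1}-\phi_b)\le\max_b\ pq\,\pi_b.$$
With $N=n+1$ and $j=b+1$, estimate (5) gives
$$pq\,\pi_b=\frac{j(N-j)}{N(N-1)}\binom Njp^jq^{N-j}\le\frac{\sqrt{n+1}}{2n\sqrt{2\pi}}\le\frac1{\sqrt{8\pi(n-1)}}.$$

Now write
$$u_n+d_n=2(qu_n+pd_n)+(p-q)(u_n-d_n).$$
The differences $u_n-d_n=\mathbb P(Z_n\ge0)-\mathbb P(Z_{n-1}\ge0)$ telescope. Hence
$$\sum_{n=2}^T(u_n+d_n)\le\sum_{i=1}^{T-1}\frac1{\sqrt{2\pi i}}+1\le\sqrt{2T/\pi}+1.$$

For fair $\pm1$ steps,
$$u_n+d_n=\tfrac12\,\mathbb P(Z_{n-1}\in\{-1,0\})=(2\pi n)^{-1/2}\big(1+O(1/n)\big).$$
Summing over $n$ proves the last claim. ∎

### A.4 Guarantees for completed ensembles

**Lemma 7 (Completion by an order statistic).** *For $r\in[n-1]$, let $Y_{(r)}$ be the $r$-th smallest of $Y_1,\dots,Y_{n-1}$. Put $F=\chi(\Sigma_n)$ and $G_r=\chi(\Sigma_{n-1}+Y_{(r)})$. If $\zeta\sim\mathrm{Beta}(r,n-r)$, then*
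$$\frac rn\,\mathbb P(F>G_r)+\frac{n-r}n\,\mathbb P(F<G_r)\le\mathbb E\Big(\zeta-\frac rn\Big)_+.\tag{7}$$

*Proof.* Write $Y_i=Q(U_i)$, where $Q$ is the quantile function and the $U_i$ are i.i.d. uniform on $(0,1)$ and independent of $W$. Let $\zeta$ be the $r$-th smallest of $U_1,\dots,U_{n-1}$. It has the stated law, and $Y_{(r)}=Q(\zeta)$. Define
$$H=\frac rn-\mathbb 1(U_n<\zeta).$$
If $F>G_r$, then $U_n>\zeta$. If $F<G_r$, then $U_n<\zeta$. The left side of (7) therefore equals $\mathbb E[(F-G_r)H]$.

The event $U_n<\zeta$ says that $U_n$ has rank at most $r$ among $U_1,\dots,U_n$. This rank is uniform on $[n]$, and it is independent of $W$ and the order statistics, which together determine $F$. Thus $\mathbb E[FH]=0$.

The variable $G_r$ is determined by $W,U_1,\dots,U_{n-1}$. Given these, $H$ has mean $r/n-\zeta$. Consequently,
$$\mathbb E[(F-G_r)H]=\mathbb E[G_r(\zeta-r/n)]\le\mathbb E(\zeta-r/n)_+.\qquad∎$$

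**Proof of Theorem 4.** *Upper bound.* Under Assumption 1, every $z_k^{-y^*}$ is negative, so $\hat a=y^*\chi(\hat Z^{y^*})$. Apply Lemma 7 with $n=2m$ and $r=m$. The first $2m-1$ blocks are those of Algorithm 1, the last block consists of the missing models, and $W$ collects the other retail models. Then
$$\mathbb P(\hat a\ne a_T)\le2\,\mathbb E\big(\zeta-\tfrac12\big)_+,\qquad\zeta\sim\mathrm{Beta}(m,m).$$
The density of $\zeta$ is $\frac m2\binom{2m}m(t(1-t))^{m-1}$, and
$$\int_{1/2}^1\Big(t-\frac12\Big)(t(1-t))^{m-1}\,dt=\frac{4^{-m}}{2m}.$$
This proves the first inequality in (4).

*Lower bound for $M=T-1$.* Use Lemma 1 with fair $\pm1$ steps. If $Z_{T-1}\in\{-1,0\}$, the warehouse decision is a fair coin given the retail models. Every audit therefore disagrees with probability at least
$$\frac12\,\mathbb P(Z_{T-1}\in\{-1,0\})=\frac12\binom{2m}m4^{-m},\qquad m=\lfloor T/2\rfloor.$$

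*Lower bound for general $M$.* For standard Gaussian steps, the best predictor of $\chi(Z_T)$ from the first $M$ steps is $\chi(Z_M)$. The correlation of $Z_M$ and $Z_T$ is $\sqrt\rho$, so rotation invariance shows that this predictor has error $\arccos(\sqrt\rho)/\pi$.

Now clip the steps to $[-L,L]$. Any predictor for the clipped steps gives one for the Gaussian steps, with error larger by at most $T\,\mathbb P(|z_1|>L)$. Applying Lemma 1 and letting $L\to\infty$ gives
$$\Delta^*(M,T)\ge\gamma:=\frac1\pi\arcsin\sqrt{1-\rho}.$$
At $M=T/2$, we have $\gamma=\frac14$, which matches the upper bound. Both lower-bound arguments allow the audit to know the step law.

*Comparison.* By the definition of $m$, we have $1-\rho>1/(2m+2)$. If $m=1$, then $\gamma>\frac16$, so $\frac14<\frac32\gamma$. If $m\ge2$, then $\pi^2(2m+2)\le9(3m+1)$, and (5) gives
$$\frac12\binom{2m}m4^{-m}\le\frac1{2\sqrt{3m+1}}\le\frac3{2\pi\sqrt{2m+2}}\le\frac32\gamma.$$
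Finally, $\gamma\le\frac12\sqrt{1-\rho}$, which proves the second inequality in (4). ∎

**Proof of Proposition 2.** We first show that
$$\mathbb P\big(\chi(\Sigma_n)\ne\chi(\Sigma_{n-1}+Y_1)\big)\le\sqrt{2/(n-1)}.\tag{8}$$
By exchangeability, the left side is the average of $\mathbb P(F\ne G_r)$ over $r\in[n-1]$.

The variable $\zeta$ in (7) has mean $r/n$ and variance $r(n-r)/(n^2(n+1))$. The right side of (7) is at most half its standard deviation. With $r'=\min(r,n-r)$, we obtain
$$\mathbb P(F\ne G_r)\le\frac1{2r'}\sqrt{\frac{r'(n-r')}{n+1}}\le\frac1{2\sqrt{r'}}.$$
In increasing order, the values of $r'$ are $\lceil i/2\rceil$ for $i\in[n-1]$. The bounds therefore sum to at most $\sum_{i<n}(2i)^{-1/2}\le\sqrt{2(n-1)}$. This proves (8).

Let $a'$ be the audit with model weights $w_k$ and all $P$ perturbations weighted equally. Condition on the perturbations and apply (8) to blocks of $K$ models, with $n-1=\lfloor M/K\rfloor$. This bounds $\mathbb P(a'\ne a_T)$ by the first term of the proposition.

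Next condition on the models. The audits $a'$ and $a^w$ use the same predicted label, and the variables
$$\Big|\sum_kw_kf_k(x)-\frac12\Big|-\beta-\sum_kw_k|f_k(x)-f_k(v_j)|,\qquad j\in[P],$$
are i.i.d. If $S<P$, applying (8) to blocks of $P-S$ of them bounds $\mathbb P(a^w\ne a')$ by the second term. If $S=P$, then $a^w=a'$. A union bound completes the proof. ∎

**Proof of Proposition 3.** Two audits can differ only if they disagree about returning $y^*$, or if one of them returns $-y^*$. The first event is bounded as before, since the random-walk bounds hold for every step law.

For the second event, note that $z_k^{-y^*}\le-y^*(f_k(x)-\mathbb Ef_1(x))-\beta$. For nonnegative weights summing to one, Lemma 3 gives
$$\mathbb P\Big(\sum_kw_kz_k^{-y^*}\ge0\Big)\le\exp\Big(-2\beta^2\Big/\sum_kw_k^2\Big).\tag{9}$$
Equal weights give $\mathbb P(a_n=-y^*)\le e^{-2n\beta^2}$, which proves the first claim.

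If $\hat a=-y^*$, then at least $m$ of the $2m-1$ sums
$$\sum_{k\le M}z_k^{-y^*}+\sum_{k\in I_i}z_k^{-y^*}$$
are nonnegative. After division by $T$, each has weights with $\sum_kw_k^2=(T+2K)/T^2\le2/T$. By (9) and Markov's inequality, $\mathbb P(\hat a=-y^*)\le2e^{-T\beta^2}$. Adding $\mathbb P(a_T=-y^*)\le e^{-2T\beta^2}$ proves the second claim.

Finally, if $T\beta^2\ge5$, the disagreement at $M=T/2$ is at most $\frac14+e^{-5}+e^{-10}<0.257$. The lower bounds of Theorem 2 still apply to every other size. ∎
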